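# The Price of Discarding Singular Values: Tight Bounds for Deterministic Gradient-Only Variants of Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

HTMuon modifies Muon by letting the singular values of the momentum shape the update. We ask how much this information is worth, in the worst case, for finding an $\epsilon$-stationary point of a smooth non-convex function of an $r\times n$ matrix, $r\le n$. We consider deterministic optimizers that have no function values and observe exact gradients only through their norm and a fixed, scale-invariant summary that determines a polar factor. For every such summary, under Schatten-$q$ smoothness with $2\le q<\infty$, we determine the optimal number of gradient evaluations up to a factor of two and an additive term independent of $\epsilon$.

In the geometry where HTMuon with power $p$ is steepest descent, seeing only the polar factor costs a factor of order $r^{2p/(1+p)}$. Seeing the singular vectors in ranked order costs only order $(\log r)^{2p/(1+p)}$, and a fixed power-law spectrum attains this rate. For fixed $p$, large $r$ and small $\epsilon$, we also obtain both leading constants. The lower bounds allow arbitrary momentum, step sizes and memory. They rest on an electrical network built on the optimizer's iterates.

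## 1 Introduction

Matrix optimizers differ in how much of the gradient they use. Given a gradient or momentum $U\Sigma V^\top$, Muon (Jordan et al., 2024) moves along $UV^\top$ and ignores $\Sigma$. HTMuon (Pang et al., 2026) moves along $U\Sigma^pV^\top$, which is steepest descent in the Schatten-$(1+1/p)$ norm.

Pang et al. also test a third method, HTMuon_HT, which overwrites the $i$-th singular value with a fixed power of $i$. It uses the order of the singular vectors but none of the singular values. In their experiments it falls between Muon and HTMuon. This leads them to ask whether the gain comes from the heavy-tailed shape of the update or from the information in $\Sigma$.

Comparing three algorithms cannot settle this, since a fourth might use the same information better. We therefore fix what the optimizer sees, which we call its *view*, and bound all optimizers with that view. Throughout, optimizers are deterministic, gradients are exact, and function values are unavailable. Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $K=L\Delta/\epsilon^2$. Our contributions are as follows.

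- **A characterization for every view.** Each scale-invariant view that determines a polar factor has a geometric *price* $\kappa$. Under Schatten-$q$ smoothness, $2\le q<\infty$, its complexity lies between $\kappa K-r^2/2$ and $\lceil2\kappa K\rceil$. The upper bound needs neither memory nor momentum.

- **The value of the singular values.** In HTMuon's own geometry, the price is $1$ for the full gradient and $r^{2p/(1+p)}$ for the polar factor. For ranked singular vectors it is of order $(\log r)^{2p/(1+p)}$, and the optimal spectrum is a power law. We also give the exact exponent of $r$ for any fixed number of spectral bands.

- **Sharp constants.** In that geometry, for fixed $p$, $r\to\infty$ and $K\ge\ln r$, the complexity with ranked singular vectors is
$$(1+o(1))\,\frac{(\ln r)^{2p/(1+p)}}{(1+p)^2}\,K .$$
For $p=1$, where both norms are Frobenius, this is $(\frac14+o(1))K\ln r$.

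## 2 Related Work

**Spectral corrections of Muon.** Fractional powers are also studied by Qi et al. (2026) and Dong and Sawin (2026). Kravatskiy et al. (2025) obtain fixed update spectra from Ky Fan norms. Shumaylov et al. (2026) prove convergence for general and even random spectra, and our factor-two upper bound uses the same standard descent argument. Chaitanya et al. (2026) ask whether two spectral bands suffice, and analyze the first-order effect of reweighting them. These analyses concern particular updates and do not bound all optimizers with the same information.

**Lower bounds for stationary points.** The rate $\epsilon^{-2}$ is optimal in high dimension (Carmon et al., 2020). Stochastic lower bounds in matrix geometries (Zhang and Lin, 2026a; Hübler et al., 2026) give the optimizer the whole stochastic gradient.

Two works are closest to ours. Chewi et al. (2023) prove an $\Omega(\epsilon^{-2})$ bound for deterministic gradient-only methods in one dimension, using an oracle that always returns the same gradient. Zhang and Lin (2026b) use a constant gradient to show that NorMuon loses a dimension factor; there the update rule keeps the iterates on a line. We borrow the constant gradient. The new difficulty is that the gradient is hidden and the iterates form an arbitrary set of matrices.

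**Tools.** We use the smooth interpolation condition of Taylor et al. (2017) and Drori and Shamir (2020), with the convex-envelope extension of Azagra et al. (2018). Our network solves a log-determinant program familiar from graph learning (Egilmez et al., 2017). Its analysis uses Foster's (1949) identity and the resistance metric (Klein and Randić, 1993). The passage from Schatten to Euclidean norms is a change of density in the spirit of Lewis (1978).

## 3 Motivation

### 3.1 Background on Schatten Geometry

We write $\|\cdot\|_q$ for the Schatten-$q$ norm of a matrix or the $\ell_q$ norm of a vector, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Fix $p\in(0,1]$ and $q\in[2,\infty)$, and put $s=1+p$ and $q'=q/(q-1)$. Let $\mathcal F$ be the class of differentiable $f:\mathbb R^{r\times n}\to\mathbb R$ with
$$\|\nabla f(W)-\nabla f(W')\|_{q'}\le L\|W-W'\|_q,\qquad f(0)-\inf f\le\Delta .$$
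The goal is a point with $\|\nabla f(W)\|_s\le\epsilon$. Two cases matter most.

- The **Frobenius geometry**, $q=2$, is that of the convergence theorem of Pang et al. (Theorem 6.6).
- The **matched geometry**, $q=1+1/p$, is the one in which HTMuon is steepest descent. Here $q'=s$.

Every $f\in\mathcal F$ satisfies
$$f(W)-f(W-\eta D)\ge\eta\langle\nabla f(W),D\rangle-\tfrac12L\eta^2\|D\|_q^2. \tag{1}$$

### 3.2 A One-Step Analysis Is Not Enough

Suppose the ranked singular vectors are known and the singular values are not. The gradient could be spread evenly over the top $k$ directions, for any $k$. A step that is safe for every $k$ must divide its norm among about $\log r$ scales, which weakens (1).

This does not yet limit the optimizer. It could try each scale, branch from old iterates, and let one evaluation serve several guesses. Each candidate gradient might then have its own steep path through the visited points. A lower bound must control all these paths together, and effective resistances will let us do so.

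## 4 Methodology

**Views.** A *view* is a map $\mathcal V$ on nonzero matrices with $\mathcal V(cG)=\mathcal V(G)$ for $c>0$. A *cell* is a nonempty set of the form $\{G:\|G\|_s=1,\ \mathcal V(G)=y\}$. We require that the view determine a polar factor: for every cell there is $Q\in\mathbb R^{r\times n}$ with $QQ^\top=I$ such that each member has the form $PQ$ with $P\succeq0$.

Write the SVD as $G=\sum_{i=1}^r\sigma_iZ_i$, with $\sigma_1\ge\dots\ge\sigma_r$ and $Z_i=u_iv_i^\top$. Ambiguities are resolved by any fixed scale-invariant rule. Our examples are the following.

| View | What is revealed | Example |
|---|---|---|
| full | $G/\Vert G\Vert_s$ | HTMuon |
| ranked | the list $(Z_1,\dots,Z_r)$ | HTMuon_HT |
| $b$-band | the sums of the $Z_i$ over $b$ fixed consecutive index ranges | fixed-rank two-band reweighting |
| unranked | the set $\{Z_i\}$ and the normalized spectrum, but not their pairing | exact Muon with a spectrum-dependent step size |
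| polar | $\sum_iZ_i$ | exact Muon |

**Optimizers.** An optimizer starts at $W_1=0$. After choosing $W_t$, it may ask for $\|M\|_s$ and $\mathcal V(M)$ for finitely many nonnegative combinations $M$ of $\nabla f(W_1),\dots,\nabla f(W_t)$. It then chooses $W_{t+1}$ by any deterministic rule. This covers momentum, weight decay and adaptive step sizes. Let $T(\mathcal V)$ be the least $T$ for which some optimizer guarantees $\min_{t\le T}\|\nabla f(W_t)\|_s\le\epsilon$ on all of $\mathcal F$.

**Price.** For a cell $\mathcal C$, let $\bar G_{\mathcal C}$ be the point of least Schatten-$q'$ norm in its closed convex hull, and let $\gamma_{\mathcal C}$ be that norm. The price of the view is
$$\kappa(\mathcal V)=\sup_{\mathcal C}\gamma_{\mathcal C}^{-2}.$$
Call $D$ *safe* for $\mathcal C$ if $\langle G,D\rangle\ge1$ for all $G\in\mathcal C$.

**Lemma 4.1** (Proof in Appendix A.1). *Let $\bar G_{\mathcal C}=U\Sigma V^\top$. The unique safe direction of least Schatten-$q$ norm is $D_{\mathcal C}=\gamma_{\mathcal C}^{-q'}U\Sigma^{q'-1}V^\top$, and $\|D_{\mathcal C}\|_q=1/\gamma_{\mathcal C}\le r^{1/q}$.*

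Thus the best safe direction is an HTMuon update, applied to the least favorable average of the gradients consistent with the observation.

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Stop if $\|\nabla f(W_t)\|_s\le\epsilon$.
> 2. Let $\mathcal C$ be the cell indicated by $\mathcal V(\nabla f(W_t))$.
> 3. Set $W_{t+1}=W_t-\frac{\epsilon}{L\kappa(\mathcal V)}D_{\mathcal C}$.

## 5 Theoretical Analysis

### 5.1 The Complexity of an Arbitrary View

**Theorem 5.1.** *For every view, every $p\in(0,1]$, $q\in[2,\infty)$ and $r\le n$, with $\kappa=\kappa(\mathcal V)$,*
$$\kappa K-\tfrac12r^2\le T(\mathcal V)\le\lceil2\kappa K\rceil .$$
*Algorithm 1 attains the upper bound. If $q=2$, then also $T(\mathcal V)\ge\kappa(K-\frac12)$.*

The proof is in Appendices A.1–A.3. For small $\epsilon$, no combination of momentum, memory and exploration beats the guarantee of the greedy step by more than a factor of two.

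The full view has price $1$ in the matched geometry and $r^{(1-p)/(1+p)}$ in the Frobenius geometry, by comparison of Schatten norms. The latter is the rank factor in the $L\Delta/T$ term of Pang et al.'s theorem, which is therefore optimal in this model. Up to a constant, this special case also follows from Chewi et al. (2023).

### 5.2 Ranked Singular Vectors Lead to a Power Law

Define the classical Lorentz weights
$$w_i=i^{1/s}-(i-1)^{1/s},\qquad 1\le i\le r.$$

**Theorem 5.2.** *For the ranked view and every $q\in[2,\infty)$, we have $D_{\mathcal C}=\sum_iw_iZ_i$ and $\kappa=\|w\|_q^2$. Moreover:*

1. *$s^{-1}i^{-p/(1+p)}\le w_i\le i^{-p/(1+p)}$.*
2. *In the Frobenius geometry with $p<1$, $\ \kappa\le r^{(1-p)/(1+p)}/(1-p^2)$.*
3. *In the matched geometry, $\ s^{-q}\ln r\le\kappa^{q/2}\le1+s^{-q}\ln r$.*

The proof is in Appendix A.4. By part 1, the HTMuon_HT direction with exponent $p/(1+p)$ is safe, and its squared norm is at most $(1+p)^2$ times the optimum. In the convention of Pang et al. (Lemma 4.1), this update has power-law exponent $\alpha=1+\frac{1+p}{2p}$, which equals $2$ at $p=1$.

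At their default $p=1/8$, part 2 shows that discarding all singular values raises the rank factor of their analysis by at most $64/63$. Part 3 shows that in the matched geometry the loss is unbounded in $r$, though it grows very slowly.

### 5.3 Coarser Views

**Theorem 5.3.** *The polar and unranked views both have price $r^{2/q}$. In the matched geometry, the smallest price $\kappa_b$ among views with at most $b$ fixed bands satisfies*
$$\tfrac1{24}\,r^{\zeta}\le\kappa_b\le(2b)^{2/q}\,r^{\zeta},\qquad \zeta=\frac{2}{q\,(1+(b-1)s)} .$$

The proof is in Appendix A.4. Knowing every singular value and every singular vector does not lower Muon's price unless the pairing is also known. The ranking is what helps.

For $p=1$, one, two and three bands have prices of order $r$, $r^{1/3}$ and $r^{1/5}$, while the complete ranking has price about $\frac14\ln r$. For $p=1/8$ and $r=2048$ in the matched geometry, the prices of the polar, ranked and full views are about $5.44$, at most $1.34$, and $1$.

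### 5.4 The Leading Constant

For the two main views, doubling the step size closes the factor of two as $r$ grows.

**Theorem 5.4.** *Work in the matched geometry.*

1. *The ranked view satisfies $T\ge\kappa K-\frac e2(1+\ln r)$.*
2. *For the ranked or polar view, if $\kappa>6^4$, then $T\le2+\kappa K/(1-6\kappa^{-1/4})$.*

*Consequently, for fixed $p$ and $r\to\infty$,*
$$T(\mathrm{ranked})=(1+o(1))\frac{(\ln r)^{2p/(1+p)}}{(1+p)^2}K\quad\text{if }K\ge\ln r,$$
$$T(\mathrm{polar})=(1+o(1))\,r^{2p/(1+p)}K\quad\text{if }K\ge r^2 .$$

The proof is in Appendix A.5.

## 6 Conclusion

For deterministic gradient-only optimization, the worst-case value of spectral information is governed by one convex problem per cell. In HTMuon's geometry, ranking the singular vectors reduces Muon's polynomial price to a power of $\log r$. A fixed power-law spectrum attains that price. The singular values are worth the remaining factor, and no optimizer in the model can recover it without them.

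## Limitations

The hard functions depend on the optimizer, so the lower bounds do not cover randomized methods or methods that use function values. Theorem 5.1 cannot drop either restriction, since each resource helps when $r=n=1$ (Chewi et al., 2023). We do not determine their effect for large $r$.

The view is fixed in advance. Finitely many Newton–Schulz steps retain information about the singular values, so the polar bound concerns exact Muon. The constants in Theorem 5.4 are asymptotic and are approached slowly. We make no claim about stochastic sample complexity, weight spectra or generalization.

## References

- Azagra, Le Gruyer, Mudarra (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*
- Bhatia (1997). *Matrix Analysis.* Springer.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
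- Chaitanya, Zhou, Gionis (2026). Does Muon need fine-grained spectral shaping? arXiv:2610.07497.
- Chewi, Bubeck, Salim (2023). On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513.
- Dong, Sawin (2026). Muon$^p$: Muon with fractional spectral powers. arXiv:2606.13867.
- Drori, Shamir (2020). The complexity of finding stationary points with stochastic gradient descent. arXiv:1910.01845.
- Egilmez, Pavez, Ortega (2017). Graph learning from data under Laplacian and structural constraints. *IEEE J. Sel. Top. Signal Process.*
- Foster (1949). The average impedance of an electrical network. *Reissner Anniversary Volume.*
- Hübler, Pethick, Sra (2026). Free heavy-tailed lunch for Muon. arXiv:2606.14560.
- Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
- Klein, Randić (1993). Resistance distance. *J. Math. Chem.*
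- Kravatskiy et al. (2025). Ky Fan norms and beyond. arXiv:2512.09678.
- Lewis (1978). Finite dimensional subspaces of $L_p$. *Studia Math.*
- Pang et al. (2026). HTMuon: Improving Muon via heavy-tailed spectral correction. arXiv:2603.10067.
- Qi et al. (2026). Delving into Muon and beyond. arXiv:2602.04669.
- Shumaylov et al. (2026). Muon is not that special. arXiv:2605.11181.
- Taylor, Hendrickx, Glineur (2017). Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*
- Zhang, Lin (2026a). Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.
- Zhang, Lin (2026b). The row normalization puzzle in Muon. arXiv:2609.39114.

## A Proofs

We use the following standard facts (Bhatia, 1997):

- Hölder's inequality for Schatten norms.
- Von Neumann's inequality $\langle A,B\rangle\le\sum_i\sigma_i(A)\sigma_i(B)$.
- The diagonal of a matrix, in any pair of orthonormal systems, has $\ell_q$ norm at most its Schatten-$q$ norm.
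- Mirsky's inequality: in every unitarily invariant norm, $\operatorname{diag}(\sigma(A)-\sigma(B))$ is no larger than $A-B$.

### A.1 Duality and the Upper Bound

**Proof of Lemma 4.1.** The matrix $Q$ is safe, because $\langle PQ,Q\rangle=\|PQ\|_1\ge\|PQ\|_s=1$. Every safe $D$ satisfies $1\le\langle\bar G_{\mathcal C},D\rangle\le\gamma_{\mathcal C}\|D\|_q$. In particular, $\gamma_{\mathcal C}\ge r^{-1/q}$.

The gradient of $\|\cdot\|_{q'}$ at $\bar G_{\mathcal C}$ is $\gamma_{\mathcal C}D_{\mathcal C}$, and it has Schatten-$q$ norm one. First-order optimality gives $\langle G,D_{\mathcal C}\rangle\ge\langle\bar G_{\mathcal C},D_{\mathcal C}\rangle=1$ on $\mathcal C$. So $D_{\mathcal C}$ is safe and has least norm. Uniqueness follows from strict convexity of $\|\cdot\|_q$. ∎

**Upper bound in Theorem 5.1.** If $\|\nabla f(W_t)\|_s>\epsilon$, then $\langle\nabla f(W_t),D_{\mathcal C}\rangle>\epsilon$, while $\|D_{\mathcal C}\|_q^2\le\kappa$. By (1), the step lowers $f$ by more than $\epsilon^2/(2L\kappa)$. If this happens $T$ times, then $T<2\kappa K$. ∎

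### A.2 An Electrical Network on the Iterates

In this subsection, $|\cdot|$ is the norm of a finite-dimensional Euclidean space.

**Lemma A.1.** *For any points $x_1,\dots,x_T$, there is an operator $A\succeq0$ with $\operatorname{tr}A\le T-1$ such that, for every vector $g$ and every sequence of indices $i_0,\dots,i_k$,*
$$\langle g,x_{i_0}-x_{i_k}\rangle-\tfrac14\sum_{l=1}^k|x_{i_l}-x_{i_{l-1}}|^2\le\langle g,Ag\rangle. \tag{2}$$

**Proof.** We may assume that the points are distinct and $T\ge2$. Put $\ell_{ij}=|x_i-x_j|^2$ and $b_{ij}=e_i-e_j$. For conductances $c_{ij}\ge0$, consider the Laplacian $\Lambda=\sum_{i<j}c_{ij}b_{ij}b_{ij}^\top$ as an operator on $\mathbf 1^\perp\subset\mathbb R^T$. Choose $c$ to maximize
$$\log\det\Lambda-\sum_{i<j}c_{ij}\ell_{ij}.$$
This function is upper semicontinuous, is finite when all $c_{ij}>0$, and tends to $-\infty$ as $c\to\infty$. A maximizer therefore exists, and its Laplacian is invertible on $\mathbf 1^\perp$.

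Let $R_{ij}=b_{ij}^\top\Lambda^{-1}b_{ij}$ be the effective resistance. The partial derivative in $c_{ij}$ is $R_{ij}-\ell_{ij}$. Hence $R_{ij}\le\ell_{ij}$, with equality whenever $c_{ij}>0$. Set
$$A=\sum_{i<j}c_{ij}(x_i-x_j)(x_i-x_j)^\top .$$
Then
$$\operatorname{tr}A=\sum_{i<j}c_{ij}\ell_{ij}=\sum_{i<j}c_{ij}R_{ij}=\operatorname{tr}(\Lambda^{-1}\Lambda)=T-1.$$

Effective resistance satisfies the triangle inequality. Indeed, for $i\ne j$ the potential $y=\Lambda^{-1}b_{ij}$ is harmonic outside $\{i,j\}$ and has $y_i>y_j$, so it is smallest at $j$. Thus $R_{ik}=R_{ij}+R_{jk}+2(y_j-y_k)\le R_{ij}+R_{jk}$. It follows that
$$R_{i_0i_k}\le E:=\sum_l\ell_{i_{l-1}i_l}.$$

The vector $z_i=\langle g,x_i\rangle$ has Laplacian energy $\sum_{i<j}c_{ij}(z_i-z_j)^2=\langle g,Ag\rangle$. By Cauchy–Schwarz,
$$z_{i_0}-z_{i_k}\le\sqrt{R_{i_0i_k}\langle g,Ag\rangle}\le\tfrac14E+\langle g,Ag\rangle. \qquad∎$$

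**Lemma A.2.** *Let $A$ be as in Lemma A.1. For every $g$, there is a function $F$ with 1-Lipschitz gradient such that $\nabla F(x_i)=g$ for all $i$ and*
$$F(x_1)-\inf F\le\langle g,Ag\rangle+\tfrac12|g|^2 .$$

**Proof.** Let $f_i$ be the supremum of the left side of (2) over sequences starting at $i$, including the sequence with $k=0$. Then $0\le f_i\le\langle g,Ag\rangle$. Prepending $i$ to a sequence starting at $j$ gives
$$f_i\ge f_j+\langle g,x_i-x_j\rangle-\tfrac14|x_i-x_j|^2. \tag{3}$$

Define
$$\psi_i(x)=f_i+\langle g,x-x_i\rangle+\tfrac12|x-x_i|^2+\tfrac12|x|^2,$$
and write it as $|x-y_i|^2+\beta_i$. With $\lambda$ ranging over probability vectors, let
$$h(x)=\min_\lambda\Big\{\Big|x-\sum_i\lambda_iy_i\Big|^2+\sum_i\lambda_i\beta_i\Big\},\qquad F(x)=h(x)-\tfrac12|x|^2 .$$
The function $h$ is the Moreau envelope of a closed convex function. So $\nabla h(x)=2(x-\pi(x))$ for a firmly nonexpansive proximal map $\pi$, and $\nabla F(x)=x-2\pi(x)$ is 1-Lipschitz.

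Clearly $h\le\psi_i$ for each $i$. Also, any convex $\phi$ lying below all the $\psi_i$ lies below $h$. To see this, put $z=x-\sum_i\lambda_iy_i$ and note that
$$\phi(x)\le\sum_i\lambda_i\psi_i(z+y_i)=|z|^2+\sum_i\lambda_i\beta_i.$$

We apply this twice. First take $\phi(x)=\frac12|x|^2-\frac12|g|^2$, which lies below every $\psi_i$ because $f_i\ge0$. This gives $F\ge-\frac12|g|^2$.

Next take the affine function $\phi_j(x)=\psi_j(x)-|x-x_j|^2$. By (3),
$$\psi_i(x)-\phi_j(x)=f_i-f_j-\langle g,x_i-x_j\rangle+\tfrac12|x-x_i|^2+\tfrac12|x-x_j|^2\ge0 .$$
Hence $\phi_j\le h\le\psi_j$. The outer functions agree to first order at $x_j$, so $F(x_j)=f_j$ and $\nabla F(x_j)=g$. ∎

### A.3 The Lower Bound

Put $a=(2-q')/4$. Let $P_1,\dots,P_J$ and $S$ be positive semidefinite $r\times r$ matrices, where $\|S\|_{q'}=1$ and the range of $S$ contains the range of every $P_k$. Powers of $S$ are taken on its range. For a probability vector $\mu$, define
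$$g_k=S^{-a}P_kS^{-a},\qquad \Gamma(X)=\sum_k\mu_k\langle g_k,X\rangle g_k .$$
Thus $\Gamma$ is a positive semidefinite operator on $\mathbb R^{r\times r}$. We write $\|\Gamma\|$ for its largest eigenvalue.

**Lemma A.3.** *If the matrices $G_k=P_kQ$, with $QQ^\top=I$, all lie in one cell of $\mathcal V$, then*
$$K\le(T(\mathcal V)-1)\|\Gamma\|+\tfrac12\operatorname{tr}\Gamma. \tag{4}$$

**Proof.** Define $\Phi(W)=S^aWQ^\top S^a$. We have $2a/q'+1/q=1/2$ and $\|S^a\|_{q'/a}=1$, with $q'/0=\infty$. Hölder's inequality gives $\|\Phi(W)\|_2\le\|W\|_q$. By duality, the adjoint $\Phi^*(X)=S^aXS^aQ$ satisfies $\|\Phi^*(X)\|_{q'}\le\|X\|_2$. Also $\Phi^*(g_k)=G_k$.

Take an optimizer that succeeds with $T=T(\mathcal V)$ points, and fix $\tau>\epsilon$. Answer its questions as if every gradient were $\tau G_k$. These answers do not depend on $k$: a combination whose coefficients sum to $c>0$ has norm $c\tau$ and the view of the common cell. We obtain a single sequence $W_1,\dots,W_T$.

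Apply Lemma A.1 to $x_t=(L/\tau)\Phi(W_t)$. Let $F_k$ be the function given by Lemma A.2 for $g_k$, and set
$$f^{(k)}(W)=\frac{\tau^2}{L}F_k\Big(\frac L\tau\Phi(W)\Big).$$
By the bounds on $\Phi$ and $\Phi^*$, this function is $L$-smooth in the Schatten-$q$ norm. Its gradient at every $W_t$ is $\tau G_k$. The optimizer therefore produces exactly these iterates on $f^{(k)}$, and fails. So $f^{(k)}\notin\mathcal F$, which forces
$$\Delta<f^{(k)}(0)-\inf f^{(k)}\le\frac{\tau^2}{L}\Big(\langle g_k,Ag_k\rangle+\tfrac12\|g_k\|_2^2\Big).$$
Average over $\mu$, use $\operatorname{tr}(A\Gamma)\le(T-1)\|\Gamma\|$, and let $\tau\downarrow\epsilon$. ∎

**Lemma A.4.** *If $\sum_k\mu_kP_k=\gamma S$ and $\langle P_k,S^{q'-1}\rangle=\gamma$ for every $k$, then $\|\Gamma\|\le\gamma^2$.*

**Proof.** The $g_k$ are positive semidefinite, so $\langle g_k,g_l\rangle\ge0$. Since $1-4a=q'-1$,
$$\sum_l\mu_l\langle g_k,g_l\rangle=\gamma\operatorname{tr}(P_kS^{1-4a})=\gamma^2 .$$
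Suppose $\Gamma(X)=\lambda X$ with $\lambda>0$ and $X\ne0$. The numbers $c_k=\langle g_k,X\rangle$ are not all zero, and $\lambda c_k=\sum_l\mu_l\langle g_k,g_l\rangle c_l$. Choosing $k$ with $|c_k|$ largest gives $\lambda\le\gamma^2$. ∎

**Lower bounds in Theorem 5.1.** Take finitely many members $P_kQ$ of a cell. Let $\mu$ minimize $\|\sum_k\mu_kP_k\|_{q'}$, call the minimum $\gamma$, and delete the indices with $\mu_k=0$. By choosing the cell and its members, we can make $\gamma^{-2}$ arbitrarily close to $\kappa$.

Put $S=\gamma^{-1}\sum_k\mu_kP_k$. Its range contains the range of each $P_k$. At the minimizer, the partial derivatives $\langle P_k,S^{q'-1}\rangle$ are all equal, and their $\mu$-average is $\gamma$. Lemma A.4 gives $\|\Gamma\|\le\gamma^2$, and hence $\operatorname{tr}\Gamma\le r^2\gamma^2$. Now (4) yields $T\ge\gamma^{-2}K-r^2/2$.

If $q=2$, then $g_k=P_k$ and $\|P_k\|_2\le\|P_k\|_s=1$. So $\operatorname{tr}\Gamma\le1$, and (4) yields $T\ge\gamma^{-2}(K-\frac12)$. Letting $\gamma^{-2}\to\kappa$ proves both bounds. ∎

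### A.4 Computing the Prices

For $d\in\mathbb R^r$, write $d_{\le k}=d_1+\dots+d_k$. Consider the condition
$$d_{\le k}\ge k^{1/s}\qquad(1\le k\le r). \tag{5}$$
A nonincreasing vector $\sigma\ge0$ equals $\sum_k(\sigma_k-\sigma_{k+1})\mathbf 1_{[k]}$, where $\sigma_{r+1}=0$ and $\mathbf 1_{[k]}$ indicates the first $k$ coordinates. By the triangle inequality, (5) implies
$$\|\sigma\|_s\le\sum_k(\sigma_k-\sigma_{k+1})k^{1/s}\le\langle\sigma,d\rangle. \tag{6}$$

**Proof of Theorem 5.2.** The vector $w$ satisfies (5) with equality, so $\sum_iw_iZ_i$ is safe by (6).

Conversely, let $D$ be safe, and put $d_i=\langle Z_i,D\rangle$. The cell contains every normalized $\sum_i\sigma_iZ_i$ with $\sigma$ positive and strictly decreasing. Letting $\sigma\to k^{-1/s}\mathbf 1_{[k]}$ gives (5). The sequence $w_i^{q-1}$ is positive and decreasing, so summation by parts and Hölder's inequality give
$$\|w\|_q^q\le\sum_iw_i^{q-1}d_i\le\|w\|_q^{q-1}\|D\|_q .$$
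Lemma 4.1 now identifies $D_{\mathcal C}$ and $\kappa$.

For the estimates, write $w_i=\int_{i-1}^is^{-1}x^{-p/s}\,dx$. The integrand decreases, so $w_i$ is at least its value at $i$ and at most its mean over $[0,i]$. This is part 1. Jensen's inequality gives
$$w_i^q\le s^{-q}\int_{i-1}^ix^{-qp/s}\,dx .$$
For $q=2$ and $p<1$, summing over $i$ gives part 2. In the matched geometry $qp/s=1$. Using $w_1=1$ and summing over $i\ge2$ gives the upper bound in part 3, and part 1 gives the lower bound. ∎

**Proof of Theorem 5.3.** *Polar and unranked views.* Every price is at most $r^{2/q}$ by Lemma 4.1. Take $\sigma$ with distinct positive entries and $\|\sigma\|_s=1$. In either view, the matrices $\sum_i\sigma_{\pi(i)}Z_i$ lie in one cell as $\pi$ ranges over all permutations. Their average has Schatten-$q'$ norm $\|\sigma\|_1r^{-1/q}$. Letting $\sigma\to e_1$ shows that the price is at least $r^{2/q}$.

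*Bands, lower bound.* Let the bands end at $k_1<k_2<\dots$, with the last ending at $r$. Take a cell containing a matrix $\sum_i\sigma_iZ_i$, and a safe $D$. As in the previous proof, the vector $(\langle Z_i,D\rangle)_i$ satisfies (5), and it still does after any permutation within bands. Averaging over these permutations gives a vector $d$ that is constant on bands, satisfies (5), and has $N:=\|d\|_q^q\le\|D\|_q^q$.

Since $d_1\ge1$, we have $1\le k_1\le N$. Fix $j\ge2$ and put $k=k_{j-1}$. Hölder's inequality gives $d_{\le k}\le N^{1/q}k^{1/s}$. Let
$$k^*=\lceil2^sN^{s-1}k\rceil\le5N^{s-1}k .$$
Because $s/q=s-1$, we have $d_{\le k}\le\frac12(k^*)^{1/s}$. If $k^*\le k_j$, then (5) at $k^*$ forces the value of $d$ on band $j$ to be at least $\frac12(k^*)^{-1/q}$. In that case $k_j-k\le2^qNk^*$. Otherwise $k_j<k^*$. In both cases,
$$k_j\le6\cdot2^qN^sk_{j-1}.$$
Iterating gives $r\le(6\cdot2^qN)^{1+(b-1)s}$. Hence $\|D\|_q^2\ge N^{2/q}\ge r^\zeta/24$.

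*Bands, upper bound.* Now put $N=r^{1/(1+(b-1)s)}$, $y_j=N^{(j-1)s}$ and $k_j=\lceil Ny_j\rceil$ for $1\le j\le b$, so that $k_b=r$. Let $d$ equal $y_j^{-1/q}$ on band $j$, which may be empty. This vector is nonincreasing.

Take $k$ in band $j$. If $k\ge y_j$, then $d_{\le k}\ge ky_j^{-1/q}\ge k^{1/s}$. Otherwise $j\ge2$, and
$$d_{\le k}\ge k_{j-1}y_{j-1}^{-1/q}\ge Ny_{j-1}^{1/s}=y_j^{1/s}\ge k^{1/s}.$$
So (5) holds. The matrix $\sum_id_iZ_i$ is determined by the view and is safe by (6). Finally, $\|d\|_q^q\le\sum_jk_j/y_j\le2bN$. ∎

### A.5 The Leading Constant

Here $q'=s$. For a positive nonincreasing vector $d$, let $\|X\|_{(d)}=\sum_id_i\sigma_i(X)$. This is a unitarily invariant norm.

**Lemma A.5.** *Let $d$ be nonincreasing with $d_i\ge w_i$ for all $i$, and let $0<\theta<1$. If $\|X-Y\|_s\le\theta^2\|X\|_s$, then*
$$\|X\|_{(d)}+\|Y\|_{(d)}-\|X-Y\|_{(d)}\ge2(1-\theta)^2\|X\|_s .$$

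**Proof.** Let $x=\sigma(X)$ and $h=\sigma(X-Y)$. Mirsky's inequality and rearrangement give $\|Y\|_{(d)}\ge\sum_id_i|x_i-h_i|$. The left side of the claim is therefore at least $2\sum_iw_i(x_i-h_i)_+$.

Let $I=\{i:h_i>\theta x_i\}$. Then $\|x_I\|_s\le\|h\|_s/\theta\le\theta\|x\|_s$. Put $m_i=\sum_{j\le i}x_j^s$ and $\delta_i=m_i^{1/s}-m_{i-1}^{1/s}$, so that $\sum_i\delta_i=\|x\|_s$.

The map $t\mapsto(t+x_i^s)^{1/s}-t^{1/s}$ is nonincreasing, and we use this twice. Since $m_{i-1}\ge(i-1)x_i^s$, we get $\delta_i\le w_ix_i$. Since $m_{i-1}\ge\sum_{j\in I,\,j<i}x_j^s$, telescoping gives $\sum_{i\in I}\delta_i\le\|x_I\|_s$. Hence
$$\sum_iw_i(x_i-h_i)_+\ge(1-\theta)\sum_{i\notin I}\delta_i\ge(1-\theta)^2\|x\|_s. \qquad∎$$

**Proof of Theorem 5.4, part 2.** Take $d=w$ for the ranked view and $d=\mathbf 1$ for the polar view, so that $\kappa=\|d\|_q^2$. Let $G_t=\nabla f(W_t)$ and $D_t=\sum_id_iZ_i(G_t)$. Run $W_{t+1}=W_t-\eta D_t$ with $\eta=2\epsilon/(L\kappa)$. Put $u=\epsilon^2/(L\kappa)$ and $\theta=\sqrt2\,\kappa^{-1/4}$.

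Suppose that $\|G_t\|_s>\epsilon$ for all $t\le T$. Apply (1) and its reverse on the two halves of the segment from $W_t$ to $W_{t+1}$, expanding at the respective endpoints. This gives
$$f(W_t)-f(W_{t+1})\ge\tfrac\eta2\langle G_t+G_{t+1},D_t\rangle-u .$$
Smoothness gives $\|G_t-G_{t+1}\|_s\le L\eta\sqrt\kappa=\theta^2\epsilon$. By von Neumann's inequality and Lemma A.5,
$$\begin{aligned}\langle G_t+G_{t+1},D_t\rangle&\ge2\|G_t\|_{(d)}-\|G_t-G_{t+1}\|_{(d)}\\&\ge2(1-\theta)^2\epsilon+\|G_t\|_{(d)}-\|G_{t+1}\|_{(d)} .\end{aligned}$$
So the potential $\Psi_t=f(W_t)-\frac\eta2\|G_t\|_{(d)}$ satisfies
$$\Psi_t-\Psi_{t+1}\ge\big(2(1-\theta)^2-1\big)u\ge(1-6\kappa^{-1/4})u .$$
By (6), $\Psi_1\le f(0)-u$. By (1) with step $\eta/2$, $\Psi_T\ge\inf f-u/2$. Therefore $(T-1)(1-6\kappa^{-1/4})<\kappa K$, which proves part 2. ∎

**Proof of Theorem 5.4, part 1.** Let $\gamma=1/\|w\|_q$ and $S_i=(\gamma w_i)^{q-1}$, with $S_{r+1}=0$. Take
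$$S=\operatorname{diag}(S_1,\dots,S_r),\qquad P_k=k^{-1/s}\operatorname{diag}(\mathbf 1_{[k]}),\qquad\mu_k=\gamma k^{1/s}(S_k-S_{k+1}).$$
Then $\|S\|_s=1$, $\mu_k>0$, and $\sum_k\mu_k=\gamma\sum_iw_iS_i=1$. Moreover, $\sum_k\mu_kP_k=\gamma S$ and $\langle P_k,S^{s-1}\rangle=\gamma$. Lemma A.4 gives $\|\Gamma\|\le\gamma^2$.

Each $P_k$ is a limit of normalized diagonal matrices with positive, strictly decreasing entries. After multiplication by $Q=[I\ 0]$, these all lie in one cell of the ranked view. Apply Lemma A.3 to them with the same $S$ and $\mu$. Since $S$ is invertible, (4) passes to the limit.

It remains to bound the trace. For $i\le k$ we have $w_i\ge s^{-1}k^{-1/q}$, so
$$\|g_k\|_2^2=k^{-2/s}\sum_{i\le k}(\gamma w_i)^{2-q}\le(s/\gamma)^{q-2}\le e\,\gamma^{2-q}.$$
The last step uses $s^{q-2}\le(1+p)^{1/p}\le e$. By Theorem 5.2,
$$\operatorname{tr}\Gamma/\gamma^2\le e\|w\|_q^q\le e(1+\ln r).$$
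Substituting into (4) proves part 1.

The two asymptotic formulas follow from parts 1 and 2 together with Theorems 5.1–5.3, since both prices tend to infinity with $r$. ∎
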